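# Information-Theoretic Limits of Memorization in VAEs: Private Encoders and Traceable Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent generalization bounds for variational autoencoders (VAEs) count the information that the encoder holds about the training set and ignore the decoder. Since the two are fitted to each other, it has been unclear whether an accurate encoder can hold less information than its decoder. We prove that it can. For any VAE with $k$ latent codes, an $(\varepsilon,\delta)$-differentially private encoder attains the global minimum of the training objective up to $\tilde O(k/(n\varepsilon))$, in every data dimension. This rate is optimal up to logarithms. Consequently, the leave-one-out conditional mutual information of the encoder alone certifies the minimax excess risk $\tilde O(\sqrt{k/n})$. In contrast, a decoder with excess risk $\alpha$ must expose $\Omega(k/\alpha)$ training points in high dimension, so the corresponding bound for the whole model cannot certify a rate better than $(k/n)^{1/3}$. Our main tool is a nested exponential mechanism, which privately solves a class of nonconvex problems at a cost given by a Gaussian width. It also yields private $k$-means with approximation factor one and the optimal additive error $\tilde O(k\sqrt d/\varepsilon)$.

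## 1. Introduction

An encoder–decoder model can store information about its training data in either of its two halves. Where this information resides matters for generalization, and it determines which half can safely be published.

Information-theoretic (IT) analysis bounds the generalization error by the information in the learned parameters (Steinke & Zakynthinou, 2020; Rammal et al., 2022; Haghifam et al., 2022). In high-dimensional convex learning, this approach meets an obstacle: every accurate learner must memorize part of its sample (Livni, 2023; Attias et al., 2024).

For VAEs, Futami & Fujisawa (2025; 2026) proposed bounds that involve only the encoder and the latent variables (LVs). Their work raises a basic question. **Can a good encoder be learned with less information than a good decoder requires?** The answer is not evident. The optimal encoder is computed from the decoder, and in vector quantization its parameters are the decoder's codewords.

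Differential privacy (DP) is a natural way to limit this information, but available methods are too lossy (Table 1). The training objective is nonconvex, and the exponential mechanism pays for every parameter. A random projection removes the dimension at the price of an error of order $(k/(n\varepsilon))^{1/3}$. Balancing that error against the generalization term $\varepsilon$ gives only $(k/n)^{1/4}$.

*Table 1.* Excess $k$-means cost per sample under DP, with logarithms omitted. The fourth row combines Makarychev et al. (2019) with McSherry & Talwar (2007).

| Method | Released | Additive error | Approximation factor | Polynomial time |
|---|---|---|---|---|
| Exponential mechanism | Decoder | $kd/(n\varepsilon)$ | $1$ | No |
| Nguyen et al. (2021) | Decoder | $k\sqrt d/(n\varepsilon)$ | $O(1)$ | Yes |
| Ghazi et al. (2020) | Decoder | $(k\sqrt d+k^{O_\gamma(1)})/(n\varepsilon)$ | $(1+\gamma)\times$ non-private | Yes |
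| Projection, then exponential mechanism | Encoder | $(k/(n\varepsilon))^{1/3}$ | $1$ | No |
| **Theorem 1** | **Encoder** | $k/(n\varepsilon)$ | $1$ | No |
| **Corollary 1** | **Decoder** | $k\sqrt d/(n\varepsilon)$ | $1$ | No |

We make three contributions. First, we determine the **optimal cost of privacy for the encoder** up to logarithms (Theorem 1). It does not depend on the data dimension. It is small enough for an encoder-only IT bound to reach the minimax rate (Theorem 2), and the guarantee extends to continuous LVs (Theorem 5).

Second, we introduce the **nested exponential mechanism** (Theorem 3). When each sample interacts with the solution through few linear functionals, this mechanism attains for nonconvex objectives the error known for convex ones.

Finally, we show that **decoders must memorize** (Theorem 4). Removing the decoder from the information term therefore improves the best certifiable rate by a polynomial factor.

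## 2. Background

**Notations:** We write $[k]=\{1,\dots,k\}$, and $\mathbb B$ is the unit ball of $\mathbb R^d$. The letters $c,C$ denote positive universal constants. The Gaussian width of a set $T$ is $\mathsf w(T)=\mathbb E\sup_{z\in T}\langle\xi,z\rangle$, where $\xi$ is standard Gaussian. A dataset $S$ is a multiset of $n$ points of $\mathbb B$.

### 2.1. Variational Autoencoder

A *VAE with $k$ codes* is specified by three objects:

- a compact metric space $\mathcal A$ of admissible posteriors;
- a continuous map $a\mapsto w(a)$ into the probability vectors on $[k]$;
- a continuous regularizer $\Omega$ on $\mathcal A$, normalized so that $\min\Omega=0$.

An encoder is a measurable map $\phi:\mathbb B\to\mathcal A$, and a decoder is a tuple $\theta\in\mathbb B^k$. The loss is

$$\ell(x;\phi,\theta)=\sum_{j=1}^k w_j(\phi(x))\,\|x-\theta_j\|^2+\Omega(\phi(x)).$$

Vector quantization, or $k$-means, is the case $\mathcal A=[k]$ with point masses $w(a)$ and $\Omega=0$. A categorical $\beta$-VAE takes $\mathcal A$ to be the simplex and $\Omega$ to be $\beta$ times the KL divergence to the prior. Section 5 treats Gaussian posteriors. No convexity is assumed.

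### 2.2. Generalization and Privacy

Let $R_S$ and $R_{\mathcal D}$ be the average loss on $S$ and under a distribution $\mathcal D$. Their infima over all encoders and decoders are $R_S^*$ and $R_{\mathcal D}^*$. For fixed $\phi$, the empirical risk is minimized by the *centroid decoder*

$$\theta_j(\phi,S)=\frac{\sum_{x\in S}w_j(\phi(x))\,x}{\sum_{x\in S}w_j(\phi(x))},\qquad 0/0:=0.$$

For $S\sim\mathcal D^n$, the generalization error is $\mathrm{gen}=|\mathbb E[R_{\mathcal D}(\phi,\theta)-R_S(\phi,\theta)]|$.

Two datasets are *neighbors* if they differ by the replacement of one point. An output is $(\varepsilon,\delta)$-DP if its laws $Q,Q'$ on any two neighbors satisfy $Q(E)\le e^\varepsilon Q'(E)+\delta$ for all events $E$. Throughout, $\varepsilon,\delta\in(0,1]$.

We use three standard facts (Dwork & Roth, 2014). Post-processing preserves DP. Both parameters add under adaptive composition. A statistic with Euclidean sensitivity $\Delta$ becomes DP after adding Gaussian noise of standard deviation $C\Delta\sqrt{\log(2/\delta)}/\varepsilon$ to each coordinate.

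### 2.3. Information-Theoretic Analysis over LOO Settings

In the leave-one-out (LOO) setting, we draw $\mathbf X=(X_1,\dots,X_{n+1})\sim\mathcal D^{n+1}$ and an independent uniform index $U$. The training set $S$ omits $X_U$. The following bounds are proved in Appendix C.

**Proposition 1.** *Suppose that the learned encoder always satisfies $\Omega(\phi(x))\le4$. Then*

$$\mathrm{gen}\le12\sqrt{I(\phi,\theta;U\mid\mathbf X)}.\tag{1}$$

*If $\theta$ is the centroid decoder, then also*

$$\mathrm{gen}\le12\sqrt{I(\phi;U\mid\mathbf X)}+16k/n.\tag{2}$$

*Moreover, any $(\varepsilon,\delta)$-DP output $W$ satisfies*

$$I(W;U\mid\mathbf X)\le8\varepsilon^2+4n\delta.\tag{3}$$

Up to its constant, (1) is the bound of Rammal et al. (2022). The information term in (2) is the encoder term of Futami & Fujisawa (2026).

**Motivation for our analysis:** The information in (2) never exceeds that in (1). We ask how small each can be when the model is required to be accurate.

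## 3. Analysis of Encoders

### 3.1. The Information That an Encoder Needs

Put $H=\lceil\log_2(nk/\delta)\rceil+8$. Our main result is the following.

**Theorem 1.** *For every VAE with $k$ codes and every dimension $d$, there is an $(\varepsilon,\delta)$-DP algorithm that outputs an encoder $\phi$ with $\Omega(\phi(x))\le4$ such that, for every dataset $S$,*

$$\mathbb E\,R_S\big(\phi,\theta(\phi,S)\big)\le R_S^*+\frac{CkH^5}{n\varepsilon}.$$

*Conversely, consider vector quantization with $k\ge10$, $d\ge2k$, $n\ge k\lceil1/\varepsilon\rceil$ and $\delta\le c/n$. Every $(\varepsilon,\delta)$-DP encoder has expected excess at least $ck/(n\varepsilon)$ on some dataset, whatever decoder is used.*

The proof is given in Appendix B. The comparison is with the global optimum of the full objective, including its regularizer. Combining Theorem 1 with (2) and (3) gives a population guarantee.

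**Theorem 2.** *Let $k\le n$ and $\delta\le n^{-2}$. There is a learner with an $(\varepsilon,\delta)$-DP encoder and the centroid decoder such that, for every $d$ and $\mathcal D$,*

$$I(\phi;U\mid\mathbf X)\le\frac{12k}{n},\qquad \mathbb E\,R_{\mathcal D}(\phi,\theta)-R^*_{\mathcal D}\le\mathcal E_k:=CH^5\Big(\sqrt{\frac kn}+\frac k{n\varepsilon}\Big).$$

Even without privacy, the minimax excess risk of vector quantization in high dimension is at least of order $\sqrt{k/n}$ (Bartlett et al., 1998). Its exact order is $\sqrt{k\log k/n}$ (*Optimal Rates for Learning $k$-Means*, 2027). Thus, up to logarithms, a private encoder attains the non-private rate whenever $\varepsilon\ge\sqrt{k/n}$. The proof of Theorem 2 uses no uniform convergence: generalization comes from (2) alone.

### 3.2. Nested Exponential Mechanism

**Key technical challenges.** Accuracy requires resolving the solution at a fine scale, and hence sampling at a low temperature. This is private only if earlier releases already determine the loss of each sample at that scale. For a convex objective, earlier releases keep the minimizer nearby. For a nonconvex objective, a later round may prefer a different basin. We therefore construct the rounds backwards, so that each anticipates all later choices.

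Let $\Sigma$ be a compact metric space of solutions. Each dataset $S$ defines a continuous *value* $v_S:\Sigma\to\mathbb R$ and a continuous *feature* $\mu_S:\Sigma\to\mathbb R^D$.

**Definition 1.** The problem is *$(M,K,\rho)$-regular* if the following holds for all neighbors $S,S'$. There are a set $\mathcal T$ of at most $M$ vectors of norm at most one and a function $f:\mathbb R^D\to\mathbb R$ such that, with $\|z\|_{\mathcal T}=\max_{\tau\in\mathcal T}|\langle\tau,z\rangle|$:

- **(R1)** We have $\|\mu_S(\sigma)\|_{\mathcal T},\|\mu_{S'}(\sigma)\|_{\mathcal T}\le1$ for all $\sigma$, and $f$ is $K$-Lipschitz for $\|\cdot\|_{\mathcal T}$.
- **(R2)** For every $\sigma$ there is a $\sigma'$ with
$$v_{S'}(\sigma')\ge v_S(\sigma)+f(\mu_S(\sigma))-\rho,\qquad\mu_{S'}(\sigma')-\mu_S(\sigma)\in\rho\,\mathrm{conv}(\pm\mathcal T).$$
- **(R3)** Condition (R2) also holds with $S,S'$ exchanged and $f$ replaced by $-f$.

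Fix a depth $L\ge1$ and a noise scale $\kappa$. Let $m_l=2^l/\kappa$ and $\lambda=\kappa\sum_{l=1}^L2^l$. Define

$$F_L(y)=\max_{\sigma\in\Sigma}\Big\{v_S(\sigma)+\langle y,\mu_S(\sigma)\rangle-\frac\lambda2\|\mu_S(\sigma)\|^2\Big\},\tag{4}$$

$$F_{l-1}(y)=\frac1{m_l}\log\mathbb E_\xi\,e^{m_lF_l(y+\kappa\xi)},\qquad l=L,\dots,1.\tag{5}$$

Start from $Y_0=0$. Given $Y_{l-1}$, draw $Y_l$ with density

$$y\mapsto e^{m_l(F_l(y)-F_{l-1}(Y_{l-1}))}\tag{6}$$

with respect to $\mathcal N(Y_{l-1},\kappa^2I)$, and set $\hat\mu_l=(Y_l-Y_{l-1})/(\kappa2^l)$. The mechanism releases $\hat\mu_L$. Let $\sigma^*$ attain the maximum in $F_L(Y_L)$, and write $\mu^*=\mu_S(\sigma^*)$. These two objects are not released.

**Theorem 3.** *Suppose that the problem is $(M,K,\rho)$-regular and that*

$$t\ge\sqrt{2\log(12LM/\delta)},\qquad\kappa\ge6(K+1)tL/\varepsilon,\qquad\rho\kappa L2^L\le1.$$

*Then the following hold.*

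1. *(Localization) For all $l\in[L]$ and $b\in\mathbb R^D$, $\ \mathbb E\,e^{\langle b,\mu^*-\hat\mu_l\rangle}\le e^{4^{-l}\|b\|^2/2}$.*
2. *(Utility) $\mathbb E\,v_S(\sigma^*)\ge\max v_S-L\kappa\,\mathsf w(\mu_S(\Sigma))$.*
3. *(Privacy) The output $\hat\mu_L$ is $(\varepsilon,\delta)$-DP.*

The proof is given in Appendix A. Part 1 is the central property: every round behaves as a noisy observation of the same final solution, with noise $2^{-l}$ in each fixed direction.

**Proof outline for Theorem 1. Step 1 (Small width):** We optimize over the posteriors assigned to the training points and use the centroids as features. Centroids lie in the convex hull of the data and the origin. Their Gaussian width is therefore $O(k\sqrt{\log n})$ in any dimension.

**Step 2 (Regularity):** One sample moves a centroid of mass at least $N$ by $O(1/N)$. Theorem 3 then estimates its inner products with the data to accuracy $\tilde O(1/(N\varepsilon))$.

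**Step 3 (Freezing):** We double $N$ repeatedly and freeze each code when $N$ reaches its mass. Each code then contributes $\tilde O(1/\varepsilon)$ to the total loss.

The estimated centroids may be very inaccurate in Euclidean norm. An encoder needs only their inner products with the data, whereas a decoder must output the vectors themselves.

### 3.3. Consequences for Private Optimization

The following two results are proved in Appendix C.

**Corollary 1.** *For every VAE with $k$ codes, an $(\varepsilon,\delta)$-DP algorithm outputs both an encoder and a decoder with*

$$\mathbb E\,R_S(\phi,\theta)\le R_S^*+\frac{Ck\big(\sqrt{d\log(2/\delta)}+H^5\big)}{n\varepsilon}.$$

For $k$-means with $d\ge2k$ and small $\varepsilon,\delta$, the factor $k\sqrt d/\varepsilon$ is necessary. Indeed, private models generalize by (1) and (3), and Theorem 4(b) below then applies.

**Corollary 2.** *Let $\Theta\subset\mathbb B^k$ be compact. Suppose that the loss of a labeled sample $(x,y)$ is $G_y(\langle\theta_1,x\rangle,\dots,\langle\theta_k,x\rangle)$, where each $G_y$ is $1$-Lipschitz in the maximum norm and need not be convex. Then an $(\varepsilon,\delta)$-DP algorithm outputs $\theta\in\Theta$ with expected excess empirical risk at most*

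$$\frac{C\,(1+\mathsf w(\Theta))\log^{5/2}(2nkd/\delta)}{n\varepsilon}.$$

For $\Theta=\mathbb B$, this is the convex rate $\tilde O(\sqrt d/(n\varepsilon))$ of Bassily et al. (2014). The exponential mechanism gives $\tilde O(d/(n\varepsilon))$.

## 4. Analysis of Decoders

The next theorem applies to every learning algorithm.

**Theorem 4.** *Consider vector quantization with $d>k$. Suppose that a learner has expected excess risk at most $\alpha\le1/1200$ for every $\mathcal D$ on $\mathbb B$.*

*(a) If $\alpha\ge1/n$ and $d\ge k+Cn^2\log n$, then there are a distribution $\mathcal D$ and a test, depending only on $\mathcal D$ and $\theta$, with the following properties. The test flags at least $ck/\alpha$ training points in expectation, and it flags a fresh point with probability at most $n^{-3}$. For this distribution,*

$$I(\theta;U\mid\mathbf X)\ge\frac{ck}{\alpha n}.$$

*(b) If $\theta$ is $(\varepsilon,\delta)$-DP with $\delta\le1/(64n)$, then $n\ge k\sqrt{d-k}/(32\varepsilon)$.*

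The proof is given in Appendix D. Part (a) implies

$$\alpha+\sqrt{I(\phi,\theta;U\mid\mathbf X)}\ge c\,(k/n)^{1/3}.$$

With $I(\phi;U\mid\mathbf X)$ in its place, the learner of Theorem 2 makes the same sum $\tilde O((k/n)^{1/2})$ for every distribution. Hence the whole-model bound (1) cannot certify the minimax rate for any learner, while the encoder bound (2) does so for ours.

## 5. Continuous and Hierarchical Latent Variables

A general VAE has a prior $p$, a posterior $q(\cdot\mid x)$ and a measurable decoder $g$. Its loss is

$$\mathbb E_{q(z\mid x)}\|x-g(z)\|^2+\beta\,\mathrm{KL}(q(\cdot\mid x)\,\|\,p).$$

Fix $0<s_0\le1\le B$. We call the VAE *Gaussian* if $p=\mathcal N(0,I_{d_z})$ and its posteriors are diagonal Gaussians with means in $[-B,B]^{d_z}$ and standard deviations in $[s_0,B]$.

**Theorem 5.** *Assume $k\le n$ and $\delta\le n^{-2}$. The following guarantees hold for all $d$ and $\mathcal D$, with an $(\varepsilon,\delta)$-DP encoder.*

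*(a) For $\alpha\in(0,1)$, there is a choice of*

$$k\le\Big(\frac{CBd_z\sqrt{\log(2d_z/\alpha)}}{s_0\alpha}\Big)^{d_z}$$

*for which one can learn a Gaussian VAE whose expected risk exceeds that of the best Gaussian VAE by at most $8\alpha+\mathcal E_k$.*

*(b) One can learn a categorical VAE with $k$ codes whose expected risk exceeds that of every VAE by at most $\beta e^{4/\beta}/k+\mathcal E_k$.*

The proof is given in Appendix E. The competing encoders and decoders are arbitrary measurable maps. In part (b), the competitor may also have any prior, latent dimension and number of stochastic layers.

## 6. Discussion and Related Work

The closest work on VAEs is that of Futami & Fujisawa (2025; 2026). They isolate the encoder's information but do not determine how small it can be for an accurate model. Our proofs do not use their bounds. Theorem 5(a) adapts their truncation-and-discretization idea.

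Dimension-free private prediction is known for convex generalized linear models (Jain & Thakurta, 2014; Song et al., 2021; Arora et al., 2022). Private clustering algorithms also find partitions in a projected space (Ghazi et al., 2020). The new content of Theorem 1 is the optimal rate for a nonconvex objective with no multiplicative loss. The separation in Section 4 depends on this improvement, since even an error of $\sqrt{k/(n\varepsilon)}$ would certify only $(k/n)^{1/3}$.

Gaussian-width bounds for convex private optimization are due to Talwar et al. (2014). Our mechanism draws on the exponential mechanism (McSherry & Talwar, 2007), objective perturbation (Chaudhuri et al., 2011) and iterative localization (Feldman et al., 2020). Recursion (5) is the Parisi recursion of spin-glass theory (Guerra, 2003). Related multilevel Gibbs distributions appear in Asadi & Abbe (2020), and the quadratic correction in (4) resembles that of stochastic localization (Eldan, 2013). We know of no earlier privacy analysis of this recursion.

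Theorem 4 applies the fingerprinting method (Dwork et al., 2015; Bun et al., 2017), following Attias et al. (2024) in counting the exposed points. Its technique is not new, and part (b) is a standard consequence.

## 7. Conclusion and Limitations

An accurate VAE in high dimension must, in the worst case, expose training points through its decoder. Its encoder can nevertheless be private, at an optimal cost that does not depend on the dimension.

Our results are statistical. The mechanism integrates over solutions of a hard optimization problem, and it does not describe gradient training. The logarithmic factors are not optimized, and $\delta$ must be positive. The guarantees need more samples than codes, which is unavoidable for unrestricted decoders but makes Theorem 5(a) exponential in $d_z$. Finally, privacy covers the encoder's parameters and not the latent codes of individual training points.

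# A. Proof of Theorem 3

Since $\mu_S$ is bounded, every $F_l$ is Lipschitz, and all integrals below are finite. Maximizers can be chosen measurably, by compactness and continuity. Let $Q$ be the law of $(Y_1,\dots,Y_L)$ and $(\mathcal F_l)$ its filtration.

## A.1. Localization

Fix $l$ and $b$. Put $b'=b/m_l$ and $A_r=F_r(Y_r+b')-F_r(Y_r)$. Equations (5) and (6) give

$$\mathbb E[e^{m_rA_r}\mid\mathcal F_{r-1}]=e^{m_rA_{r-1}}.$$

For $r>l$ we have $m_l<m_r$, so Jensen's inequality gives $\mathbb E[e^{m_lA_r}\mid\mathcal F_{r-1}]\le e^{m_lA_{r-1}}$. Using $\sigma^*$ as a candidate in $F_L(Y_L+b')$ shows that $A_L\ge\langle b',\mu^*\rangle$. Therefore

$$\mathbb E[e^{\langle b,\mu^*\rangle}\mid\mathcal F_l]\le e^{m_lA_l}.$$

Let $\gamma$ be the density of $\mathcal N(0,\kappa^2I)$. We have $\langle b,\hat\mu_l\rangle=\langle b',Y_l-Y_{l-1}\rangle/\kappa^2$ and

$$\gamma(z)e^{-\langle b',z\rangle/\kappa^2}=\gamma(z+b')\,e^{\|b'\|^2/(2\kappa^2)}.$$

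Consequently,

$$\mathbb E\big[e^{m_lA_l-\langle b,\hat\mu_l\rangle}\mid\mathcal F_{l-1}\big]=e^{\|b'\|^2/(2\kappa^2)}\int e^{m_l(F_l(Y_{l-1}+z+b')-F_{l-1}(Y_{l-1}))}\gamma(z+b')\,dz.$$

The integral equals one by (5). Since $\|b'\|/\kappa=2^{-l}\|b\|$, part 1 follows.

## A.2. Utility

Fix $\sigma$ and bound $F_L$ below by the corresponding affine function in (4). Step $l$ of (5) adds $m_l\kappa^2\|\mu_S(\sigma)\|^2/2$ to this lower bound. Since $\sum_lm_l\kappa^2=\lambda$, we obtain $F_0(0)\ge\max v_S$.

Let $\mathsf K_l$ be the KL divergence of the transition (6) from $\mathcal N(Y_{l-1},\kappa^2I)$. Then $\mathsf K_l=m_l\mathbb E[F_l(Y_l)-F_{l-1}(Y_{l-1})\mid\mathcal F_{l-1}]$. Telescoping and using (4),

$$F_0(0)=\mathbb E\,v_S(\sigma^*)+\sum_{l=1}^L\mathbb E\Big[\langle Y_l-Y_{l-1},\mu^*\rangle-\frac{m_l\kappa^2}2\|\mu^*\|^2-\frac{\mathsf K_l}{m_l}\Big].\tag{7}$$

Talagrand's (1996) inequality states that any random vector $V$ can be coupled with $G\sim\mathcal N(0,\kappa^2I)$ so that

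$$\mathbb E\|V-G\|^2\le2\kappa^2\,\mathrm{KL}\big(\mathrm{Law}(V)\,\|\,\mathcal N(0,\kappa^2I)\big).$$

Apply it to the conditional law of $V=Y_l-Y_{l-1}$ given $\mathcal F_{l-1}$. Completing the square gives

$$\sup_{\mu\in\mu_S(\Sigma)}\Big\{\langle V,\mu\rangle-\frac{m_l\kappa^2}2\|\mu\|^2\Big\}\le\sup_{\mu\in\mu_S(\Sigma)}\langle G,\mu\rangle+\frac{\|V-G\|^2}{2m_l\kappa^2}.$$

Each summand of (7) is thus at most $\kappa\,\mathsf w(\mu_S(\Sigma))$, which proves part 2.

## A.3. Privacy

Fix neighbors $S,S'$, and use primes for the objects built from $S'$. Put $D_l=F'_l(Y_l)-F_l(Y_l)$. The laws $Q,Q'$ are mutually absolutely continuous, and

$$\log\frac{dQ'}{dQ}\Big|_{\mathcal F_l}=\sum_{r=1}^lm_r(D_r-D_{r-1}).\tag{8}$$

**A good event.** Set $\hat\mu_0=0$ and

$$\Xi=\max\Big\{1,\ \max_{l\in[L]}2^l\|\mu^*-\hat\mu_l\|_{\mathcal T}\Big\},\qquad\Xi_l=\mathbb E_Q[\Xi\mid\mathcal F_l].$$

By (R1), the bound $\|\mu^*-\hat\mu_l\|_{\mathcal T}\le2^{-l}\Xi$ also holds for $l=0$. Since $t\ge2$, part 1 gives

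$$\mathbb E_Qe^{t\Xi}\le e^t+2LMe^{t^2/2}\le3LMe^{t^2/2}.$$

Doob's inequality for the submartingale $e^{t\Xi_l}$ yields

$$Q\Big(\max_{0\le l\le L}\Xi_l>t\Big)\le3LMe^{-t^2/2}\le\delta/4.\tag{9}$$

Define $\Xi'_l$ in the same way from $S'$ and $Q'$. It satisfies (9) under $Q'$. In particular, the constants $\Xi_0$ and $\Xi_0'$ are at most $t$.

**Locating $D_l$.** Apply (R2) to $\sigma^*$, and let $z$ be the resulting change of feature. Then

$$D_L\ge f(\mu^*)-\rho+\langle Y_L-\lambda\mu^*,z\rangle-\frac\lambda2\|z\|^2.$$

Since $Y_L-\lambda\mu^*=\kappa\sum_l2^l(\hat\mu_l-\mu^*)$, the inner product is at least $-\rho\kappa L\Xi\ge-2^{-L}\Xi$. Also $\lambda\|z\|^2/2\le\kappa2^L\rho^2\le\rho\le2^{-L}$. Hence, for every $0\le l\le L$,

$$D_L\ge f(\hat\mu_l)-2^{-l}\big((K+1)\Xi+2\big).$$

By (5) and (6), $e^{m_rD_{r-1}}=\mathbb E_Q[e^{m_rD_r}\mid\mathcal F_{r-1}]$. Repeated use of Jensen's inequality gives $D_l\ge\mathbb E_Q[D_L\mid\mathcal F_l]$. Together with the symmetric argument from (R3), this shows

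$$\begin{aligned}\Xi_l\le t&\ \Longrightarrow\ D_l\ge f(\hat\mu_l)-2^{-l}(K+2)t,\\ \Xi'_l\le t&\ \Longrightarrow\ D_l\le f(\hat\mu_l)+2^{-l}(K+2)t.\end{aligned}$$

The quantity $\|\hat\mu_l-\hat\mu_{l-1}\|_{\mathcal T}$ is $\mathcal F_l$-measurable and at most $3\cdot2^{-l}\Xi$, so it is at most $3\cdot2^{-l}\Xi_l$. Therefore

$$\Xi_l\le t\ \text{ and }\ \Xi'_{l-1}\le t\quad\Longrightarrow\quad m_l(D_l-D_{l-1})\ge-\frac{6(K+1)t}\kappa\ge-\frac\varepsilon L.\tag{10}$$

**Transferring the good event.** Let $T$ be the first $l$ with $\max(\Xi_l,\Xi_l')>t$, and let $T=\infty$ if there is none. Then $T\ge1$.

On the $\mathcal F_l$-measurable event $E_l=\{T=l,\ \Xi_l\le t\}$, the implication (10) applies at all steps up to $l$. By (8), $Q(E_l)\le e^\varepsilon Q'(E_l)$. The events $E_l$ are disjoint and contained in $\{\max_l\Xi'_l>t\}$. Thus (9) gives

$$Q(T<\infty)\le\delta/4+e^\varepsilon\delta/4\le\delta.$$

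On $\{T=\infty\}$, we have $dQ'/dQ\ge e^{-\varepsilon}$. Hence $Q(E)\le e^\varepsilon Q'(E)+\delta$ for every event $E$. The whole path is therefore private, and so is $\hat\mu_L$. $\square$

# B. Proof of Theorem 1

Write $S=\{x_1,\dots,x_n\}$. For $r\in\mathbb R^k$, let

$$\Psi(r)=\max_{a\in\mathcal A}\{\langle w(a),r\rangle-\Omega(a)\}.$$

This function is $1$-Lipschitz in the maximum norm.

## B.1. The algorithm

Set $t=3\sqrt H$, $\kappa=90tH^2/\varepsilon$ and $L_0=\lceil\log_2(8t)\rceil$. Note that $L_0\le H$. There is one phase for each $L=L_0,\dots,H$, with parameters

$$N=34\kappa H2^L,\qquad\eta=t2^{-L}\le1/8.$$

The algorithm maintains a set $J$ of active codes, initially $[k]$. Each inactive code $j$ has a released score function $r_j:\mathbb B\to[-3,1]$. Phases with $J=\emptyset$ are skipped.

Within a phase, let $h(y)=y$ for $y\ge N$ and $h(y)=(y^2+N^2)/(2N)$ for $0\le y\le N$. Then

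$$h(y)\ge\max(y,N/2),\qquad h'(y)=\min(y/N,1).$$

A solution is a tuple $\sigma=(a_1,\dots,a_n)\in\mathcal A^n$. Write $n_j=\sum_iw_j(a_i)$ and $s_j=\sum_iw_j(a_i)x_i$. Its value is

$$v_S(\sigma)=\sum_{j\in J}\frac{\|s_j\|^2}{h(n_j)}+\sum_{i=1}^n\Big(\sum_{j\notin J}w_j(a_i)r_j(x_i)-\Omega(a_i)\Big).$$

Its feature is $\mu_S(\sigma)=(c_j,e_j,u_j)_{j\in J}$, where

$$c_j=\frac{s_j}{h(n_j)},\qquad e_j=\|c_j\|^2,\qquad u_j=\min\Big(\frac{n_j}{4N},1\Big).$$

Run the nested exponential mechanism with depth $L$ and noise $\kappa$, obtaining $(\hat c_j,\hat e_j,\hat u_j)_{j\in J}$. *Freeze* every $j\in J$ with $\hat u_j\le3/4$. In the last phase, freeze all remaining codes. Freezing removes $j$ from $J$ and sets

$$r_j(x)=2\langle x,\hat c_j\rangle-\hat e_j-3\eta,\quad\text{clipped to }[-3,1].$$

The output encoder $\phi(x)$ is a measurable maximizer in the definition of $\Psi(r(x))$. Comparing it with a minimizer of $\Omega$ gives $\Omega(\phi(x))\le4$.

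## B.2. Privacy

**Lemma 1.** *Whatever the earlier releases, each phase is $(k(n+3),14,34/N)$-regular.*

*Proof.* Let $S'$ replace the point $x$ of $S$ by $x'$, and let $P$ consist of the points of $S$ together with $x'$. For each active $j$, the set $\mathcal T$ contains the points of $P$ placed in the block of $c_j$, and the coordinate vectors of $e_j$ and $u_j$. Both feature maps are bounded by one in $\|\cdot\|_{\mathcal T}$.

Write $[\cdot]_0^1$ for clipping to $[0,1]$. For an arbitrary vector $z=(c_j,e_j,u_j)_{j\in J}$, define

$$r_j(x;z)=\begin{cases}2\langle x,c_j\rangle-[e_j]_0^1\,[4u_j]_0^1,&j\in J,\\ r_j(x),&j\notin J,\end{cases}$$

and $f(z)=\Psi(r(x';z))-\Psi(r(x;z))$. Each score at $x$ or $x'$ is $7$-Lipschitz for $\|\cdot\|_{\mathcal T}$. So $f$ is $14$-Lipschitz, which proves (R1).

Given $\sigma$, let $z=\mu_S(\sigma)$ and let $a$ be the posterior assigned to $x$. Form $\sigma'$ by assigning to $x'$ a maximizer $a'$ in $\Psi(r(x';z))$ and keeping the other posteriors. Put $\omega_j=w_j(a)+w_j(a')$, so that $\sum_j\omega_j=2$.

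Move $(s_j,n_j)$ linearly from its old value to its new value in unit time. Its velocity is

$$\dot s_j=w_j(a')x'-w_j(a)x,\qquad\dot n_j=w_j(a')-w_j(a).$$

Along this segment, $c_j\in\mathrm{conv}(P\cup\{0\})$. Hence

$$\dot c_j=\frac{\dot s_j-c_jh'(n_j)\dot n_j}{h(n_j)}\in\frac{4\omega_j}N\,\mathrm{conv}(\pm P),\qquad|\dot e_j|\le\frac{8\omega_j}N,\qquad|\dot u_j|\le\frac{\omega_j}{4N}.$$

Summing over $j$, the change of feature lies in $(25/N)\,\mathrm{conv}(\pm\mathcal T)$.

The derivative of $\|s_j\|^2/h(n_j)$ along the segment is $2\langle c_j,\dot s_j\rangle-e_jh'(n_j)\dot n_j$. By the preceding bounds, this derivative is Lipschitz in time with constant $(8+8+1)\omega_j^2/N$. The first-order Taylor remainders therefore sum to at most $\frac{17}{2N}\sum_j\omega_j^2\le34/N$. Since $h'(n_j)=[4u_j]_0^1$,

$$\begin{aligned}v_{S'}(\sigma')-v_S(\sigma)&\ge\big(\langle w(a'),r(x';z)\rangle-\Omega(a')\big)-\big(\langle w(a),r(x;z)\rangle-\Omega(a)\big)-34/N\\&\ge f(z)-34/N.\end{aligned}$$

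This proves (R2). Exchanging $x$ and $x'$ proves (R3). $\square$

We apply Theorem 3 with privacy parameters $(\varepsilon/H,\delta/H)$. Its first condition holds because $12H^2k(n+3)/\delta\le4^H$ and $t^2=9H$. The other two follow from the definitions of $\kappa$ and $N$, since $L\le H$. There are at most $H$ phases, so composition shows that $\phi$ is $(\varepsilon,\delta)$-DP.

## B.3. Accuracy

Let $V_L$ be the maximum value in phase $L$, and let $\Delta_L=V_L-v_S(\sigma^*)\ge0$. Since $c_j\in\mathrm{conv}(S\cup\{0\})$ and $e_j,u_j\in[0,1]$,

$$\mathsf w(\mu_S(\Sigma))\le k\big(\sqrt{2\log(n+1)}+1\big).$$

Part 2 of Theorem 3 gives $\mathbb E\sum_L\Delta_L\le Ck\kappa H^{5/2}$.

Let $\mathcal G$ be the event that, in every phase, the features of $\sigma^*$ satisfy

$$|\langle x_i,\hat c_j-c_j\rangle|\le\eta,\qquad|\hat e_j-e_j|\le\eta,\qquad|\hat u_j-u_j|\le\eta$$

for all $i$ and all active $j$. By part 1, $\Pr(\mathcal G^c)\le2Hk(n+2)e^{-t^2/2}\le1/n$. We work on $\mathcal G$.

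**The first phase.** Optimizing over the decoder shows that

$$V^*:=\sum_i\|x_i\|^2-nR_S^*=\max_\sigma\Big\{\sum_j\frac{\|s_j\|^2}{n_j}-\sum_i\Omega(a_i)\Big\}.$$

Replacing $n_j$ by $h(n_j)$ changes a term only if $n_j<N$, and then by at most $N$. Since $2^{L_0}\le16t$, we get $V_{L_0}\ge V^*-Ck\kappa Ht$.

**From one phase to the next.** We evaluate the next objective at the current $\sigma^*$. A code that stays active has $u_j>5/8$, and hence $n_j>2N$. Its term is unchanged when $N$ doubles.

A code that is frozen has $n_j\le4N$. Indeed, either $u_j\le7/8$, or this is the last phase and $N\ge n$. Since $2\langle x_i,c_j\rangle-\|c_j\|^2\in[-3,1]$, the clipped score satisfies

$$2\langle x_i,c_j\rangle-\|c_j\|^2-6\eta\ \le\ r_j(x_i)\ \le\ 2\langle x_i,c_j\rangle-\|c_j\|^2.\tag{11}$$

The new term of this code is therefore

$$\sum_iw_j(a_i)r_j(x_i)\ge\big(2h(n_j)-n_j\big)\|c_j\|^2-6\eta n_j\ge\frac{\|s_j\|^2}{h(n_j)}-24N\eta.$$

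Here $N\eta=34\kappa Ht$, and each code is frozen once. After all codes are frozen, the maximum value is $\sum_i\Psi(r(x_i))$. Combining the phases,

$$\sum_i\Psi(r(x_i))\ge V^*-Ck\kappa Ht-\sum_L\Delta_L.$$

**The output.** Consider the decoder formed by the vectors $c_j$ at their freezing times. By the upper bound in (11), its total loss with $\phi$ is at most $\sum_i(\|x_i\|^2-\Psi(r(x_i)))$. The centroid decoder does at least as well. On $\mathcal G^c$, the total loss is at most $8n$. Hence

$$n\big(\mathbb E\,R_S(\phi,\theta(\phi,S))-R_S^*\big)\le Ck\kappa H^{5/2}+8\le CkH^5/\varepsilon.$$

## B.4. The lower bound

Let $k'=\lfloor(k-1)/2\rfloor$ and $g=\lceil1/\varepsilon\rceil$. Divide $3k'$ orthonormal vectors into triples. From each triple, independently choose two vectors uniformly at random, and put $g$ copies of each into $S$. Fill the rest of $S$ with the origin. There are at most $k$ distinct points, so $R_S^*=0$.

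For any encoder, there are at least $(3k'-k)/2\ge k/10$ disjoint pairs among the $3k'$ vectors such that the two members of each pair share a code. Select such pairs by a fixed rule depending only on $\phi$. Each selected pair with both members present in $S$ contributes at least $g$ to the total loss.

Any given pair is present with probability at least $1/3$. The dataset conditioned on this event can be coupled with the unconditioned dataset so that they differ in at most $2g$ points. Applying DP at most $2g$ times, and using $2g\varepsilon\le4$,

$$\Pr(\text{selected}\mid\text{present})\ge e^{-4}\Pr(\text{selected})-2g\delta.$$

There are at most $2k^2$ pairs. The expected number of selected pairs that are present is thus at least $\frac13(e^{-4}k/10-4k^2g\delta)$. This is at least $ck$, because $kg\le n$ and $n\delta$ is sufficiently small. The expected excess risk is therefore at least $ckg/n$. $\square$

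# C. Proofs of Proposition 1, Theorem 2 and the Corollaries

**Proposition 1.** For a learned object $W$ and a function $\Gamma(u,W,\mathbf X)\in[-8,8]$, Pinsker's inequality gives

$$\Big|\mathbb E\,\Gamma(U,W,\mathbf X)-\mathbb E\frac1{n+1}\sum_u\Gamma(u,W,\mathbf X)\Big|\le16\sqrt{I(W;U\mid\mathbf X)/2}.\tag{12}$$

Let $\Gamma$ be the loss at $X_u$ minus the average loss at the other points. For $W=(\phi,\theta)$, its average over $u$ is zero, which proves (1).

For (2), take $W=\phi$ and define $\Gamma(u,\cdot)$ using the centroids $\theta^{(u)}$ computed without $X_u$. Let $w_{uj}=w_j(\phi(X_u))$ and $n_j=\sum_uw_{uj}$, and let $\bar\theta$ be the centroids of all $n+1$ points. Codes with $n_j=0$ play no role. For the others,

$$\bar\theta_j-\theta_j^{(u)}=\frac{w_{uj}}{n_j}\big(X_u-\theta_j^{(u)}\big).$$

The squared distance is $4$-Lipschitz on $\mathbb B$. Replacing $\theta^{(u)}$ by $\bar\theta$ therefore changes the test loss by at most $8\sum_jw_{uj}/n_j$, and the training loss by at most $8/n$. After this replacement, $\Gamma$ averages to zero over $u$. The original average is thus at most $16k/n$ in absolute value, and (12) gives (2).

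For (3), fix $\mathbf X$. Let $P_u$ be the law of $W$ given $U=u$, let $\bar P$ be the average of these laws, and put $\psi=dP_u/d\bar P\le n+1$. The LOO datasets are pairwise neighbors, so

$$\int(\psi-e^\varepsilon)_+\,d\bar P\le\delta,\qquad\int(e^{-\varepsilon}-\psi)_+\,d\bar P\le\delta.$$

The distance from $\psi$ to $[e^{-\varepsilon},e^\varepsilon]$ is at most $n$ and has mean at most $2\delta$. Hence

$$\mathrm{KL}(P_u\|\bar P)\le\int(\psi-1)^2d\bar P\le2(e^\varepsilon-1)^2+4n\delta\le8\varepsilon^2+4n\delta.$$

Averaging over $u$ and $\mathbf X$ proves (3). $\square$

**Theorem 2.** Run the algorithm of Theorem 1 with $\varepsilon'=\min(\varepsilon,\sqrt{k/n})$. Equation (3) gives $I(\phi;U\mid\mathbf X)\le12k/n$, and (2) gives $\mathrm{gen}\le C\sqrt{k/n}$. Since $\mathbb E R_S^*\le R_{\mathcal D}^*$, the excess risk is at most $C\sqrt{k/n}+CkH^5/(n\varepsilon')$. $\square$

**Corollary 1.** Use half of each privacy parameter to obtain $\phi$. The sums and masses $(s_j,n_j)_j$ induced by $\phi$ have Euclidean sensitivity at most $2\sqrt2$. Release them with Gaussian noise $(\zeta_j,\zeta_j')$, using the other half. Let $\hat\theta_j$ be the projection of $(s_j+\zeta_j)/\max(n_j+\zeta_j',1)$ onto $\mathbb B$.

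Relative to the centroids $\theta_j$, the total loss increases by $\sum_jn_j\|\hat\theta_j-\theta_j\|^2$. If $n_j\le2|\zeta_j'|+2$, the $j$-th term is at most $8(|\zeta_j'|+1)$. Otherwise,

$$\|\hat\theta_j-\theta_j\|\le\min\big\{2,\ 2(\|\zeta_j\|+|\zeta_j'|)/n_j\big\},$$

and the term is at most $4(\|\zeta_j\|+|\zeta_j'|)$. Each term thus has expectation at most $C\sqrt{d\log(2/\delta)}/\varepsilon$. $\square$

**Corollary 2.** Take $\Sigma=\Theta$ and $\mu_S(\theta)=\theta$, and let $v_S$ be minus the total loss. This problem is $(2k,2,0)$-regular. The set $\mathcal T$ contains the two exchanged inputs in each block, $f$ is the difference of their losses, and $\sigma'=\sigma$.

Take $L=\lceil\log_2(2nkd)\rceil$ and the smallest admissible $t$ and $\kappa$. Output a point of $\Theta$ nearest to $\hat\mu_L$. By localization, its expected distance from $\sigma^*$ is at most $2\cdot2^{-L}\sqrt{kd}\le1/n$. By utility, the expected excess empirical risk is at most $(L\kappa\,\mathsf w(\Theta)+1)/n$. $\square$

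# D. Proof of Theorem 4

Let $m=d-k$, and draw $p_1,\dots,p_k$ independently and uniformly from $[-1,1]^m$. Define $\mathcal D_p$ as the law of

$$X=\big(0.9\,\mathbf e_J,\ 0.1\,Y/\sqrt m\big).$$

Here $J$ is uniform on $[k]$, $\mathbf e_J$ is a standard basis vector of $\mathbb R^k$, and $Y$ has independent $\pm1$ coordinates with mean $p_J$.

**Reduction to mean estimation.** Say that a codeword *belongs* to cluster $j$ if its first block is within $1/2$ of $0.9\,\mathbf e_j$. It belongs to at most one cluster. If exactly one codeword belongs to $j$, define $\hat p_j$ by multiplying its second block by $10\sqrt m$ and clipping to $[-1,1]^m$. Otherwise set $\hat p_j=0$.

The variance of each cluster is at most $0.01$. Its mean reconstruction loss minus its variance is at least:

- $0.01\|\hat p_j-p_j\|^2/m$, if exactly one codeword belongs to it;
- $0.24$, if none does;
- $-0.01$, if several do.

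The first case holds because every other codeword costs at least $1/4$, which exceeds $0.01\|Y-\hat p_j\|^2/m$. Since there are $k$ codewords, the third case occurs no more often than the second. The optimal risk is at most the average variance. Therefore

$$\mathbb E\sum_j\|\hat p_j-p_j\|^2/m\le100\alpha k.\tag{13}$$

**Fingerprinting.** Let $\pi$ be uniform on $[-1,1]$, and let $\hat\pi$ be a bounded estimator based on independent signs $y_i$ with mean $\pi$. Put $G(\pi)=\mathbb E[\hat\pi\mid\pi]$. Differentiating the likelihood and integrating by parts,

$$\mathbb E\Big[(\hat\pi-\pi)\sum_i(y_i-\pi)\Big]=\mathbb E[(1-\pi^2)G'(\pi)]=2\,\mathbb E[\pi\hat\pi]\ge\tfrac13-\mathbb E(\hat\pi-\pi)^2.$$

This is the fingerprinting lemma of Bun et al. (2017). Define $T(X)=\langle\hat p_J-p_J,Y-p_J\rangle/m$, and write $T_i$ for its value at the $i$-th training point. Apply the lemma to each coordinate of each cluster, conditionally on the cluster labels. With (13), this gives

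$$\mathbb E\sum_{i=1}^nT_i\ge k/3-100\alpha k\ge k/4.\tag{14}$$

We always have $|T|\le4$. At a fresh point, conditionally on $(p,\theta)$, the statistic $T$ has mean zero and variance at most $4/m$. Hoeffding's inequality gives $\Pr(T>z)\le e^{-mz^2/8}$.

**Part (a).** Flag a point if $T>1/(8n)$. When $m\ge Cn^2\log n$, a fresh point is flagged with probability at most $n^{-3}$, for every $p$.

The Gram matrix of the vectors $(Y_i-p_{J_i})/\sqrt m$ has diagonal entries at most $4$. By Hoeffding's inequality, all its other entries are at most $1/n$ in absolute value, except with probability $n^{-2}/16$. On this event its operator norm is at most $5$. Applying this within each cluster, and using (13) and $\alpha\ge1/n$,

$$\mathbb E\sum_iT_i^2\le500\alpha k+1/n\le501\alpha k.$$

Let $Z$ be the number of flagged training points. By (14) and the Cauchy–Schwarz inequality,

$$k/4\le1/8+\sqrt{501\alpha k\,\mathbb EZ}.$$

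Thus $\mathbb EZ\ge k/(33000\alpha)$. Fix a value of $p$ for which this holds conditionally.

In the LOO setting, $X_U$ is a fresh point. Apply the Donsker–Varadhan inequality to the function $-\mathbf 1\{X_U\text{ is flagged}\}$. It gives

$$I(\theta;U\mid\mathbf X)\ge-n^{-3}-\log\Big(1-(1-e^{-1})\frac{\mathbb EZ}{n+1}\Big)\ge\frac{ck}{\alpha n},$$

where the last step uses $n\ge1/\alpha\ge1200$.

**Part (b).** Let $\tilde T_i$ be the statistic at $X_i$ when the learner is trained with $X_i$ replaced by an independent copy. It has the law of the fresh statistic. Applying DP to the positive and negative parts of $T_i$,

$$\mathbb ET_i\le\mathbb E\tilde T_i+(e^\varepsilon-1)\mathbb E|\tilde T_i|+8\delta\le4\varepsilon/\sqrt m+8\delta.$$

With (14) and $\delta\le1/(64n)$, we obtain $k/8\le4n\varepsilon/\sqrt m$. $\square$

# E. Proof of Theorem 5

Projecting a decoder's output onto $\mathbb B$ cannot increase the loss. We may therefore assume that every competing decoder $g$ takes values in $\mathbb B$.

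**Part (a).** Partition $\mathbb R^{d_z}$ into cubes of side $h=\alpha s_0/d_z$, and put $A=B(1+\sqrt{2\log(2d_z/\alpha)})$. Use one code for each cube meeting $[-A,A]^{d_z}$ and one code for the remaining region. The number of codes satisfies the stated bound.

Let $\mathcal A$ be the compact set of admissible Gaussian parameters, let $w_j(a)$ be the posterior mass of region $j$, and let $\Omega$ be $\beta$ times the KL term. This VAE with $k$ codes is a Gaussian VAE whose decoder is constant on each region.

For an admissible posterior $q$, let $\bar q$ be obtained by averaging its density over each cube of the grid. In one dimension, their total variation distance is at most $\frac h2\int|q'|\le h/s_0$. Both laws are products, so $\mathrm{TV}(q,\bar q)\le\alpha$. The remaining region has $q$-mass at most $\alpha$.

Given $g$, let $\theta_j$ be its average over cube $j$, and use the origin for the remaining code. By Jensen's inequality,

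$$\sum_jw_j\|x-\theta_j\|^2\le\mathbb E_{\bar q}\|x-g(Z)\|^2+4\alpha\le\mathbb E_q\|x-g(Z)\|^2+8\alpha.$$

The KL term is unchanged, so Theorem 2 proves the claim.

**Part (b).** Use categorical posteriors with the uniform prior on $[k]$. By the Gibbs variational principle, the loss of any competing VAE at $x$ is at least $-\beta\log\Lambda(x)$, where

$$\Lambda(x)=\mathbb E_{Z\sim p}\,e^{-\|x-g(Z)\|^2/\beta}.$$

Draw $\theta_j=g(Z_j)$ with $Z_1,\dots,Z_k$ independent from $p$. With this decoder, the best categorical encoder has loss $-\beta\log\Lambda_k(x)$, where $\Lambda_k(x)=k^{-1}\sum_je^{-\|x-\theta_j\|^2/\beta}$.

We have $\mathbb E\Lambda_k=\Lambda$, $\mathrm{Var}(\Lambda_k)\le\Lambda/k$ and $\Lambda_k\ge e^{-4/\beta}$. Hence

$$\mathbb E\log\frac\Lambda{\Lambda_k}\le\mathbb E\Big[\frac\Lambda{\Lambda_k}-1\Big]=\mathbb E\frac{(\Lambda-\Lambda_k)^2}{\Lambda\Lambda_k}\le\frac{e^{4/\beta}}k.$$

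Averaging over $x\sim\mathcal D$ shows that some categorical VAE is within $\beta e^{4/\beta}/k$ of the competitor. Theorem 2 completes the proof. $\square$
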